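\documentclass[aps,onecolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,dsfont,tcolorbox,hyperref}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\id}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scE}{\mathcal{E}}
\newcommand{\scM}{\mathcal{M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sh}{\hat{\sigma}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Worst-Case Classical Shadow Tomography from Entanglement Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For locally scrambled measurements, the second entanglement feature of the snapshots determines the reconstruction map of classical shadow tomography and its variance averaged over input states. We show that on $N$ qubits it also bounds the error on the worst input. For any measurement preceded by one layer of random single-qubit Clifford gates, we bound the expected error of the usual estimator on every state by the average-case shadow norm and one mixing parameter. Both are fixed by the entanglement feature. If the mixing parameter is $O(1/M)$ on inputs whose min-entropy exceeds a fixed multiple of $\log N$, the worst-case error with $M$ samples is within a constant factor of the average-case prediction. No third moment is needed, and the variance itself may be exponentially large. As an application, for every polynomial sample budget we construct one fixed one-dimensional circuit of depth $O(\log N)$, without ancillas, that attains the error bound of global Clifford shadows up to a constant, for all states and observables. The only random element of this protocol is the initial single-qubit layer. A time-independent Hamiltonian cannot replace the circuit. If a bounded, finite-range spin chain with nonvanishing local terms evolves for time $T$ between two random single-qubit layers, then for some target state every fidelity estimator needs $\Omega(e^{cN/(T+1)})$ samples, with $c>0$ a constant.
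\end{abstract}

\maketitle

\section{Introduction}

Classical shadow tomography \cite{HKP} predicts many properties of an unknown $N$-qubit state $\rho$ from one set of randomized measurements. Its central guarantee holds for every state: with global Clifford measurements, $M$ samples estimate $\Tr(O\rho)$ with error $O(\norm{O}_2/\sqrt M)$, where $\norm{\cdot}_p$ is the Schatten norm. Global Clifford circuits are expensive, so one would like the same guarantee from simpler dynamics.

Hu, Choi and You \cite{HCY} proposed to use any \emph{locally scrambled} measurement, meaning one whose statistics do not depend on the choice of local bases. They showed that the reconstruction map is then fixed by the second \emph{entanglement feature}, the list of average subsystem purities of the snapshots. The same data give the variance averaged over local rotations of the input. This average-case shadow norm has become a standard figure of merit \cite{Bu,Akhtar,Bertoni}. They also proposed a sandwich protocol, in which a fixed circuit or a fixed Hamiltonian evolution supplies the entanglement and only single-qubit gates are random.

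This framework leaves two questions. First, an experiment measures one particular state, and the variance on that state is a third moment of the snapshots. Existing worst-case guarantees control this moment through approximate 3-designs \cite{SHH}, which now include brickwork circuits of logarithmic depth \cite{Li}, or through a direct calculation for a particular ensemble \cite{COK}. Second moments alone do not suffice in general. Mutually unbiased bases form an exact 2-design and fail badly on some inputs, and the guarantees known for general 2-designs involve an average over states or observables \cite{YCZ}. Does the entanglement feature say anything about the worst case?

Second, can the sandwich protocol compete with global Clifford measurements? The shallow protocols above draw a whole new circuit for every shot. A fixed shallow measurement was constructed in Ref.~\cite{WZ}, but it uses $N$ ancillas, and its worst-case variance bound grows as $2^N$.

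In this work we address both questions for qubits.
\begin{itemize}
\item Theorem I bounds the expected error on \emph{every} state, for \emph{every} locally scrambled measurement, using only the second entanglement feature. The bound has a statistical term, set by the average-case shadow norm, and a floor, set by how well the measurement mixes inputs of modest entropy. For polynomial $M$, one layer of random single-qubit Cliffords therefore gives any exact 2-design the worst-case error bound of a 3-design, up to a constant.
\item Theorem II gives, for each polynomial sample budget, one fixed circuit of depth $O(\log N)$ that attains the global Clifford error bound up to a constant. The randomness is confined to one initial layer of single-qubit gates.
\item Theorem III shows that a sandwiched, time-independent, finite-range spin chain with bounded and nonvanishing local terms needs time $\Omega(N/\log N)$ before polynomially many samples can estimate all fidelities. This holds for every estimator.
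\end{itemize}
The constants in Theorems I and II are large, and the results should be read as statements about scaling.

The mechanism behind Theorem I is that a locally scrambled measurement cannot have an isolated bad input. A single-qubit error changes the cost of an input by at most a constant factor. Every pure state can be assembled, using $m$ such errors, from vectors that span a state of rank at least $\binom Nm$. So a bad input forces a bad input of high rank, and inputs of high rank are controlled by second moments.

We set up the framework in Sec.~\ref{sec:setup}, prove Theorem I in Sec.~\ref{sec:main}, and give examples in Sec.~\ref{sec:examples}. We treat fixed circuits in Sec.~\ref{sec:circuit} and fixed Hamiltonians in Sec.~\ref{sec:ham}. Section~\ref{sec:summary} lists limitations and open problems.

\section{Theoretical Framework}

\subsection{Shadow Norm and Mixing Parameter from Entanglement Features}\label{sec:setup}

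Let $D=2^N$. Consider a measurement with effects $E_a$, where the label $a$ includes any random setting. Its snapshots are $\sh=E_a/\Tr E_a$, and its prior ensemble $\scE$ gives them probabilities $\Tr E_a/D$. We write $\E$ for prior averages and $\E_\rho$ for averages over the outcomes of measuring $\rho$, so that
\begin{equation}
\E_\rho f(\sh)=\E\big[D\Tr(\sh\rho)\,f(\sh)\big].
\end{equation}
We call $\scE$ \emph{locally scrambled} if it is invariant under $\sh\to V\sh V^\dagger$ for every single-qubit Clifford gate $V$. This is weaker than the Haar invariance assumed in Ref.~\cite{HCY}. It holds for any measurement, fixed or random, noisy or not, that is preceded by a layer of independent uniform single-qubit Cliffords.

Let $P$ range over Pauli strings. Pauli invariance gives $\E\Tr(\sh P)\Tr(\sh P')=0$ for $P\ne P'$. Hence the measurement channel $\scM[\rho]=\E_\rho\sh$ satisfies $\scM[P]=w(P)P$, where \cite{Bu}
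\begin{equation}\label{eq:w}
w(P)=\E(\Tr\sh P)^2=\Big(-\frac13\Big)^{|\supp P|}\sum_{A\subseteq\supp P}(-2)^{|A|}\,W^{(2)}_A .
\end{equation}
Here $W^{(2)}_A=\E\Tr(\Tr_{\bar A}\sh)^2$ is the second entanglement feature.

A \emph{linear estimator} is $\hat o=\Tr(\tilde O\sh)$ with $\tilde O$ Hermitian. We write $\bar o$ for its mean over $M$ independent shots, and
\begin{equation}
\nu^2=\E\,\hat o^2
\end{equation}
for its second moment on the maximally mixed state. Let $O=\sum_Po_PP$, with $o_P=0$ whenever $w(P)=0$. The standard choice $\tilde O=\scM^{-1}[O]$ is unbiased, and for it
\begin{equation}
\nu^2=\sum_{P}\frac{o_P^2}{w(P)}=\norm{O}_\scE^2
\end{equation}
is the average-case shadow norm of Ref.~\cite{HCY}.

We need one more quantity. For $1\le r\le D$, define the \emph{mixing parameter}
\begin{equation}\label{eq:mu}
\mu(r)=\max_{\omega\le\id/r}\E\big(D\Tr(\sh\omega)-1\big)^2=\max_{\omega\le\id/r}\sum_{P\ne\id}w(P)(\Tr\omega P)^2 ,
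\end{equation}
where $\omega$ ranges over density matrices. It is the largest $\chi^2$ divergence between the outcomes of a state of min-entropy at least $\log r$ and those of $\id/D$. Small $\mu$ is an extractor property in the spirit of Ref.~\cite{BFW}. By Eq.~\eqref{eq:w}, $\mu$ depends only on the entanglement feature.

The maximization can often be avoided. Suppose there are numbers $\kappa,u_A\ge0$ such that
\begin{equation}\label{eq:crit}
w(P)\le\frac{\kappa}{D}+\sum_{A\supseteq\supp P}\frac{u_A}{2^{|A|}}\quad\text{for all }P\ne\id.\qquad\text{Then}\quad\mu(r)\le\frac\kappa r+\sum_Au_A .
\end{equation}
Indeed, $\sum_{\supp P\subseteq A}(\Tr\omega P)^2=2^{|A|}\Tr(\Tr_{\bar A}\omega)^2\le2^{|A|}$, and $\Tr\omega^2\le1/r$.

\subsection{Worst-Case Error and Sample Complexity}\label{sec:main}

\head{Theorem I.} \emph{Let $\scE$ be any locally scrambled ensemble on $N$ qubits, and let $\hat o$ be any linear estimator. For every state $\rho$, every $M\ge1$ and every integer $1\le m\le N$,}
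\begin{equation}\label{eq:main}
\E_\rho\big|\bar o-\E_\rho\hat o\big|\le3\nu\Big(\sqrt{72^m/M}+72^m\sqrt{\mu_m}\Big),\qquad\mu_m=\mu\Big(\tbinom Nm\Big).
\end{equation}
\emph{For the standard estimator, $\E_\rho\hat o=\Tr(O\rho)$ and $\nu=\norm{O}_\scE$.}
\medskip

The point is that $\binom Nm$ grows with $N$ while $72^m$ does not. Fix $c,\kappa\ge1$ and take $m=\lceil c\rceil\le N$, so that $\binom Nm\ge N^c/m^m$. Then
\begin{equation}\label{eq:poly}
M\le N^c\ \text{ and }\ \mu(r)\le\frac\kappa r+\frac\kappa M\ \text{ for all }r\quad\Longrightarrow\quad\E_\rho\big|\bar o-\E_\rho\hat o\big|\le C_{c,\kappa}\frac{\nu}{\sqrt M}\ \text{ for all }\rho .
\end{equation}

The proof uses two propositions. Fix $t>0$ and define
\begin{equation}
h(y)=\min\{y^2,t|y|\},\qquad\Lambda=D\,\E\big[h(\hat o)\,\sh\big],
\end{equation}
so that $\Lambda\ge0$ and $\E_\rho h(\hat o)=\Tr(\Lambda\rho)$. The function $h$ increases with $|y|$, and $h(y)/y^2$ does not increase with $|y|$.

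\head{Proposition I.} \emph{For every Pauli string $P$ of weight $m$, we have $P\Lambda P\le24^m\Lambda$.}

\head{Proof.} It suffices to treat a Pauli operator $P$ on one qubit $i$, and then to conjugate repeatedly. Fix a vector $\psi$ and a snapshot $\sh$. For a unitary $V$ on qubit $i$, put
\[
a_\psi(V)=\bra\psi V\sh V^\dagger\ket\psi,\qquad F(V)=\Tr(\tilde OV\sh V^\dagger).
\]
Let $\langle\cdot\rangle$ be the average over single-qubit Cliffords. By local scrambling, it is enough to show
\begin{equation}\label{eq:local}
\langle a_{P\psi}\,h(F)\rangle\le24\,\langle a_\psi\,h(F)\rangle .
\end{equation}

Up to a phase, $V=q_0\id+\ii(q_1X+q_2Y+q_3Z)$ for a unit vector $q\in\mathbb R^4$. Then $a_\psi=q^{\mathsf T}Aq$ and $F=q^{\mathsf T}\Phi q$, with real symmetric matrices $A\ge0$ and $\Phi$. Let $\lambda=\norm{\Phi}_\infty$, so $|F|\le\lambda$. We may assume $\lambda>0$.

The Clifford group is a unitary 3-design \cite{Zhu,Webb}. We can therefore compute $\langle a_\psi\rangle$ and $\langle a_\psi F^2\rangle$ with $q$ uniform on the sphere. This gives $\langle a_\psi\rangle=\Tr A/4$. Wick's rule, divided by the Gaussian moment $4\cdot6\cdot8=192$, gives
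\begin{align}
192\,\langle a_\psi F^2\rangle&=\Tr A\,\big[(\Tr\Phi)^2+2\Tr\Phi^2\big]+4\Tr\Phi\,\Tr(A\Phi)+8\Tr(A\Phi^2)\notag\\
&=2\Tr A\,\Tr\Phi^2+\Tr\big[A\big((\Tr\Phi+2\Phi)^2+4\Phi^2\big)\big]\ \ge\ 2\lambda^2\Tr A .
\end{align}
Since $h(F)\ge F^2h(\lambda)/\lambda^2$, we get $\langle a_\psi h(F)\rangle\ge h(\lambda)\langle a_\psi\rangle/24$. On the other hand,
\[
\langle a_{P\psi}h(F)\rangle\le h(\lambda)\langle a_{P\psi}\rangle=h(\lambda)\langle a_\psi\rangle,
\]
because $V\to PV$ permutes the Clifford group. This proves Eq.~\eqref{eq:local}.\done

One would now like to average the errors $P\ket\phi$ of a bad input $\phi$ to obtain a state with small eigenvalues. This fails as it stands, since many errors can give the same vector. For a GHZ state, all $Z_i\ket\phi$ coincide. The next proposition supplies replacements that work for every $\phi$.

\head{Proposition II.} \emph{For every unit vector $\phi$ there are vectors $\eta_P$, one for each Pauli string, such that for every region $A$}
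\begin{equation}\label{eq:eta}
\sum_{\supp P=A}P\ket{\eta_P}=\ket\phi,\qquad\sum_{\supp P=A}\norm{\eta_P}^2=1,\qquad\text{\emph{and}}\qquad\sum_{\text{all }P}\ket{\eta_P}\bra{\eta_P}\le\id .
\end{equation}

\head{Proof.} We use an adaptive product basis in which $\phi$ has flat amplitudes. Such bases appear in the certification protocol of Ref.~\cite{GHO}. Here the basis is only a tool of the proof.

Imagine measuring the qubits of $\phi$ in order. Measure qubit $j$ along a unit axis $\vec n_j$ perpendicular to its Bloch vector, conditioned on the earlier outcomes. Each outcome $s_j=\pm1$ then has conditional probability $1/2$. This defines an orthonormal basis of product states $\ket s$ with $|\langle s|\phi\rangle|^2=1/D$. The $j$th factor of $\ket s$ has Bloch vector $s_j\vec n_j(s_1,\dots,s_{j-1})$. Set
\begin{equation}
\ket{\eta_P}=\sum_s\bra sP\ket s\,\langle s|\phi\rangle\,\ket s .
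\end{equation}
The operator $\sum_{\supp P=A}\bra sP\ket sP$ equals $\prod_{j\in A}s_j\vec n_j\cdot(X_j,Y_j,Z_j)$, which fixes $\ket s$. This gives the first identity. The second follows from $\sum_{\supp P=A}\bra sP\ket s^2=1$.

The last claim says that the map $(c_P)\mapsto\sum_Pc_P\eta_P$ has norm at most one. By flatness, this means
\begin{equation}\label{eq:bessel}
\frac1D\sum_s\Big|\sum_Pc_P\bra sP\ket s\Big|^2\le\sum_P|c_P|^2\qquad\text{for all complex }c_P.
\end{equation}
Group the strings by their last letter. The inner sum becomes $f_0+s_N\,\vec n_N\cdot(f_1,f_2,f_3)$. Each $f_\alpha$ is a sum of the same form on the first $N-1$ qubits, and neither $f_\alpha$ nor $\vec n_N$ depends on $s_N$. Averaging the squared modulus over $s_N$ removes the cross term and leaves at most $\sum_{\alpha=0}^3|f_\alpha|^2$. Induction on $N$ gives Eq.~\eqref{eq:bessel}.\done

\noindent\textbf{Proof of Theorem I.} Put $\Gamma=72^m$. Let $\phi$ be a unit vector and $A$ a region of size $m$. The first identity in Eq.~\eqref{eq:eta}, the Cauchy--Schwarz inequality and Proposition I give
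\begin{equation}
\bra\phi\Lambda\ket\phi\le3^m\sum_{\supp P=A}\bra{\eta_P}P\Lambda P\ket{\eta_P}\le\Gamma\sum_{\supp P=A}\bra{\eta_P}\Lambda\ket{\eta_P}.
\end{equation}
Averaging over all such $A$ yields
\begin{equation}
\bra\phi\Lambda\ket\phi\le\Gamma\Tr(\Lambda\omega),\qquad\omega=\tbinom Nm^{-1}\sum_{|\supp P|=m}\ket{\eta_P}\bra{\eta_P}.
\end{equation}
By Proposition II, $\omega$ is a density matrix with $\omega\le\id/\binom Nm$. Using Cauchy--Schwarz again, with $h(y)\le y^2$ and $h(y)\le t|y|$,
\begin{equation}
\Tr(\Lambda\omega)=\E\,h(\hat o)+\E\big[(D\Tr(\sh\omega)-1)\,h(\hat o)\big]\le\nu^2+t\nu\sqrt{\mu_m}.
\end{equation}
The right side does not depend on $\phi$. Hence, for every state $\rho$,
\begin{equation}\label{eq:huber}
\E_\rho h(\hat o)\le\Gamma\big(\nu^2+t\nu\sqrt{\mu_m}\big).
\end{equation}

Split $\hat o$ into its parts on $\{|\hat o|\le t\}$ and on $\{|\hat o|>t\}$. The first part has second moment at most $\E_\rho h$, and the second has mean modulus at most $\E_\rho h/t$. Therefore
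\begin{equation}
\E_\rho\big|\bar o-\E_\rho\hat o\big|\le\sqrt{\E_\rho h/M}+2\,\E_\rho h/t .
\end{equation}
The case $\nu=0$ is trivial. Otherwise let $x=\nu\sqrt{\Gamma/M}$ and $z=\Gamma\nu\sqrt{\mu_m}$, and choose $t=Mx$. Equation~\eqref{eq:huber} gives $\E_\rho h/M\le x(x+z)$ and $\E_\rho h/t\le x+z$. The error is at most $3(x+z)$, as claimed.\done

The cutoff $t$ appears only in the proof, so the estimator is the unmodified one of Ref.~\cite{HCY}. Markov's inequality and the median of means \cite{HKP} turn the theorem into the following procedure.
\begin{tcolorbox}
\begin{enumerate}
\item From the entanglement feature, compute $w(P)$ and $\nu=\max_{j\le k}\norm{O_j}_\scE$ for the $k$ observables of interest.
\item Choose $m$ and bound $\mu_m$, for example by Eq.~\eqref{eq:crit}.
\item For any accuracy $\epsilon\ge24\cdot72^m\nu\sqrt{\mu_m}$, take the median of $O(\log(k/\delta))$ batch means, each over $\lceil576\cdot72^m\nu^2/\epsilon^2\rceil$ shots. On every state, all $k$ predictions are $\epsilon$-accurate with probability at least $1-\delta$.
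\end{enumerate}
\end{tcolorbox}

\subsection{Two-Designs and Three Examples}\label{sec:examples}

Let $\Omega=(\id+\mathrm{SWAP})/(D(D+1))$. An ensemble is a state 2-design with relative error $\xi\le1$ if $(1-\xi)\Omega\le\E\,\sh^{\otimes2}\le(1+\xi)\Omega$. An initial layer of random single-qubit Cliffords preserves this property.

\head{Corollary.} \emph{Let $\scE$ be locally scrambled and a state 2-design with relative error $\xi$. Let $O$ be traceless, let $\tilde O=(D+1)O$, and fix $c\ge1$. For $N\ge\lceil c\rceil$, all $M\le\min\{N^c,1/\xi\}$ and all $\rho$,}
\begin{equation}
\E_\rho\big|\bar o-\Tr(O\rho)\big|\le C_c\,\frac{\norm{O}_2+\sqrt\xi\,\norm{O}_1}{\sqrt M}.
\end{equation}

\head{Proof.} We have $\norm{\E\sh^{\otimes2}-\Omega}_\infty\le2\xi/(D(D+1))$. So the bias is at most $2\xi\norm{O}_1\le2\sqrt{\xi/M}\,\norm{O}_1$, and $\nu^2\le\frac32(\norm{O}_2^2+2\xi\norm{O}_1^2)$. Also $\mu(r)\le(1+\xi)(1+1/r)-1\le\xi+2/r$. Now apply Eq.~\eqref{eq:poly}.\done

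For polynomial $M$, this is the type of guarantee that Ref.~\cite{SHH} derives from a 3-design. Three examples show the role of each ingredient.

\emph{Local Cliffords cannot be replaced by local Paulis.} A complete set of mutually unbiased stabilizer bases is Pauli invariant and is an exact 2-design. Two states from one of these bases give records at total variation distance $1/(D+1)$, so $\Omega(D)$ samples are needed to tell them apart. By the Corollary, one layer of single-qubit Cliffords reduces this to $O(1)$.

\emph{The floor in Eq.~\eqref{eq:main} cannot be dropped.} Take random Pauli measurements and $O=\rho=\ket{0^N}\bra{0^N}$. The standard estimator has $\nu=1$. On $\rho$ it is a product of $N$ independent factors, each equal to $2$ with probability $1/3$ and to $1/2$ otherwise. Thus $\E_\rho\sqrt{\bar o}\le\sqrt M\,(8/9)^{N/2}$. The estimate stays near $0$ until $M$ is exponentially large, although its mean is $1$.

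\emph{The theorem is not a variance bound.} Perform a random Pauli measurement with probability $p=(2/3)^N$, and a global Clifford measurement otherwise. The Pauli part has second moment at most $(4/3)^N\Omega$, so the mixture is a 2-design with $\xi\le(8/9)^N$, and the Corollary applies. Take $\rho=\ket{0^N}\bra{0^N}$ and $O=\rho-\id/D$. On Pauli rounds, $(D\bra{0^N}\sh\ket{0^N})^2$ has mean $2^N$. The variance of $\hat o$ is therefore $\Omega((4/3)^N)$, while the expected error is $O(1/\sqrt M)$ for polynomial $M$.

\section{Tomography with Fixed Dynamics}

\subsection{Classical Shadow Tomography with One Fixed Shallow Circuit}\label{sec:circuit}

\head{Theorem II.} \emph{For every $c\ge1$ and all large $N$, there is a fixed nearest-neighbor circuit $U$ on a ring of $N$ qubits, of depth $O_c(\log N)$ and without ancillas, with the following property. Apply a layer of random single-qubit Cliffords, apply $U$, and measure in the computational basis. Then every Hermitian $O$ has a linear estimator such that}
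\begin{equation}\label{eq:fixed}
\E_\rho\big|\bar o-\Tr(O\rho)\big|\le C_c\,\frac{\norm{O}_2}{\sqrt M}\qquad\text{\emph{for all $\rho$ and all $M\le N^c$}}.
\end{equation}
\emph{A suitable $U$ can be found and checked in randomized polynomial time. The estimator is computable in polynomial time if $O$ is a matrix product operator of polynomial bond dimension.}
\medskip

The state and the observable may depend on $U$. The restriction $M\le N^c$ concerns one batch, so the median of means still handles any number of observables.

Put $\ell=\lceil(c+2)\log_2N\rceil$ and $n=4^\ell\ge N^{2c+4}$. Divide the ring into $g$ blocks of $4\ell$ qubits, enlarging the last block to absorb the remainder. Each block has a left end of $\ell$ qubits, a right end of $\ell$ qubits, and a middle. The circuit has two stages.
\begin{enumerate}
\item Apply a fixed unitary $G$ to each block. The last block has its own $G$ if its size differs.
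\item Measure each middle qubit in the $Z$ basis. Pair the right end of each block with the left end of the next, qubit by qubit, and measure each pair in the Bell basis.
\end{enumerate}
The second stage has depth $O(\ell)$ using nearest-neighbor swaps.

Consider a block of $b$ qubits. For a Pauli string $P$ on the block and strings $Q,Q'$ on its two ends, define
\begin{equation}
T_P(Q,Q')=\sum_{S\in\{\id,Z\}^{\otimes(b-2\ell)}}\Big(2^{-b}\Tr\big[(Q\otimes S\otimes Q')\,GPG^\dagger\big]\Big)^2 .
\end{equation}
For $P=\id$, this is $1$ if $Q=Q'=\id$ and $0$ otherwise.

\head{Proposition III.} \emph{Let $4\ell\le b\le8\ell$. A nearest-neighbor random circuit $G$ of suitable depth $O(\ell)$ satisfies, with probability $1-O(1/n)$,}
\begin{equation}\label{eq:flat}
\big|2^bn\,T_P(Q,Q')-1\big|\le n^{-1/4}\qquad\text{\emph{for all $P\ne\id$ and all $Q,Q'$}}.
\end{equation}

The proof is in Appendix~\ref{app:gate}. Since $2^b$ is polynomial in $N$, we can sample $G$, check Eq.~\eqref{eq:flat} directly, and then keep $G$ for all shots.

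\head{Proof of Theorem II.} The second stage measures the group of strings that are of $Z$ type on each middle and equal $Q_j\otimes Q_j$ across the $j$th boundary, for some $Q_j$. Expand any Hermitian operator in Pauli strings. Its squared expectation value, averaged over the measured basis, is the sum of its squared coefficients on this group. The initial layer maps $P$, up to sign, to a random string $P'=\bigotimes_jP'_j$ with the same support. Hence
\begin{equation}
w(P)=\operatorname*{avg}_{P'}\ \sum_{Q_1,\dots,Q_g}\ \prod_{j=1}^gT_{P'_j}(Q_{j-1},Q_j),\qquad Q_0=Q_g .
\end{equation}

Let $B$ be the union of the blocks on which $P$ is nontrivial. Suppose it has $k$ blocks, which form $s(B)$ arcs. We set $s(B)=0$ if $B$ is empty or is the whole ring. A trivial block forces its two boundary labels to be $\id$. This leaves $k-s(B)$ free labels, each with $n$ values. All terms are nonnegative, so Eq.~\eqref{eq:flat} can be applied factor by factor. Since $g\,n^{-1/4}\le N^{-c/2}/4$, we obtain
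\begin{equation}\label{eq:wbar}
\Big|\frac{w(P)}{\bar w(P)}-1\Big|\le\frac12N^{-c/2},\qquad\bar w(P)=2^{-|B|}\,n^{-s(B)} .
\end{equation}

At most $N^{2s}$ unions of blocks have $s$ arcs. Apply Eq.~\eqref{eq:crit} with $\kappa=3/2$, and with $u_B=\frac32n^{-s(B)}$ for each nonempty proper union of blocks. This gives
\begin{equation}
\mu(r)\le\frac{3}{2r}+\frac32\sum_{s\ge1}\Big(\frac{N^2}{n}\Big)^s\le\frac3r+\frac{3}{N^c}.
\end{equation}

Choose $\tilde O=\sum_Po_PP/\bar w(P)$. Each arc is followed by a trivial block of at least $4\ell$ qubits, so $\bar w(P)\ge1/D$. Thus $\nu^2\le\frac32D\sum_Po_P^2=\frac32\norm{O}_2^2$. By Eq.~\eqref{eq:wbar} and Cauchy--Schwarz, the bias is at most
\[
\tfrac12N^{-c/2}\sum_P|o_P\Tr\rho P|\le\tfrac12N^{-c/2}\norm{O}_2 .
\]
Equation~\eqref{eq:poly} now gives Eq.~\eqref{eq:fixed}.

Finally, $1/\bar w$ is a product of weights depending on the triviality of single blocks and of neighboring pairs of blocks. So $O\mapsto\tilde O$ multiplies the bond dimension by a constant. Each snapshot is a matrix product state of polynomial bond dimension, because the depth is logarithmic. Hence $\Tr(\tilde O\sh)$ can be contracted in polynomial time.\done

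Logarithmic depth is necessary in one dimension, by the light-cone argument in Appendix~\ref{app:depth}.

\subsection{Classical Shadow Tomography with a Fixed Local Hamiltonian}\label{sec:ham}

The other version of the sandwich protocol uses $U=V_2e^{-\ii HT}V_1$. Here $V_1$ and $V_2$ are independent layers of random single-qubit Cliffords, and $H$ is time independent. Energy conservation prevents such evolutions from forming designs \cite{Cui}. This alone says little about sample complexity, because the reconstruction map can compensate for many departures from a design. We show that no post-processing can compensate for this one.

Let $H=\sum_PJ_PP$ act on a ring, with $|J_P|\le1$ and each $P\ne\id$ supported within $R$ consecutive sites. Let $x_P$ be the leftmost site of $P$. We assume that the local terms do not vanish:
\begin{equation}\label{eq:nondeg}
\sum_{P:\,x_P\in I}J_P^2\ge\kappa>0\qquad\text{for every arc $I$ of $R$ sites}.
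\end{equation}

\head{Theorem III.} \emph{There are constants $c,C>0$, depending only on $R$ and $\kappa$, such that the following holds for all $N$ and $T\ge0$. There are orthogonal product states $\ket a,\ket b$ for which the single-shot records of $\ket{\psi_\pm}=(\ket a\pm\ket b)/\sqrt2$ are at total variation distance at most}
\begin{equation}
C\exp\Big(-\frac{cN}{T+1}\Big).
\end{equation}
\emph{Any estimator of the fidelity with $\psi_+$ that has error at most $1/3$ with probability at least $2/3$ on all inputs therefore needs $M\ge e^{cN/(T+1)}/(3C)$ shots. If the odd-weight terms of $H$ alone satisfy Eq.~\eqref{eq:nondeg}, then $\psi_+$ can be taken to be the GHZ state.}
\medskip

The proof is in Appendix~\ref{app:ham}. The idea is that the energy in a smooth window of length proportional to $T$ is nearly conserved, and the final measurement partly reveals it. Each window therefore leaks a constant amount of information about which branch, $a$ or $b$, was present. There are about $N/T$ windows, and together they destroy the interference between the branches.

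The GHZ case applies whenever on-site fields are bounded away from zero. It covers every finite-range truncation of the Rydberg Hamiltonian used in Ref.~\cite{HCY}, with the target state used there.

Reference~\cite{HCY} measures the total cost by the tomography complexity $\mathcal C=(L+1)M$, where $L$ is the depth. Consider worst-case fidelity estimation at constant accuracy. For one-dimensional circuits, Theorem II and Appendix~\ref{app:depth} show that the optimum is $\Theta(\log N)$, and that a fixed circuit attains it. For the Hamiltonians above, with $T$ in place of $L$, Theorem III gives $\mathcal C=\Omega(N)$. The law $\exp(cN/(L+1)^\alpha)$ was fitted in Ref.~\cite{HCY} to the variance of small random circuits. With $\alpha=1$, it holds as a lower bound on the sample complexity of these Hamiltonians.

\section{Summary and Discussions}\label{sec:summary}

For a locally scrambled measurement on qubits that mixes inputs of logarithmic entropy well, the average-case shadow norm is also a worst-case guarantee, up to a constant factor. Both the condition and the guarantee are read from the second entanglement feature. This makes it possible to certify a single fixed circuit. In one dimension, a fixed circuit reaches the optimal tomography complexity, while a static finite-range Hamiltonian with nonvanishing local terms is exponentially more costly.

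The results have limits. The factor $72^m$ is too large to be useful at present system sizes, and we have not tried to optimize it. For superpolynomial $M$, keeping the floor small requires $m$ to grow, so the overhead is no longer constant. Small $\mu$ is a sufficient condition, and we do not claim that it is necessary. Theorem III does not cover power-law tails.

Two problems seem especially natural. One is whether a typical fixed instance of the ordinary brickwork circuit, or an explicit periodically driven chain, mixes well at logarithmic depth. By Theorem I, this is now a question about purities. The other is whether the random single-qubit layer can be replaced by spatially uniform control, as in the approximate scheme of Ref.~\cite{HCY}. Proposition I uses exact local invariance, so that setting needs a further idea.

\appendix

\section{Existence of the block unitary}\label{app:gate}

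We prove Proposition III using two known results.
\begin{enumerate}
\item If $f$ is $\lambda$-Lipschitz on $\mathrm U(q)$ in Hilbert--Schmidt distance, then $\Pr(|f-\E f|\ge s)\le2e^{-qs^2/(12\lambda^2)}$ under Haar measure \cite{MM}.
\item For fixed $k$, nearest-neighbor random circuits on $b$ qubits of depth $O_k(b+\log(1/\xi))$ form approximate unitary $k$-designs \cite{BHH,Li}. In particular, they reproduce within $\xi$ the Haar average of every monomial of degree $(j,j)$, $j\le k$, in the entries of $G$ and $G^*$.
\end{enumerate}

Put $q=2^b$, so that $n^2\le q\le n^4$. Fix $P\ne\id$, $Q$ and $Q'$, and let $f(G)=\sqrt{qn\,T_P(Q,Q')}$.

First let $G$ be Haar random. Each nonidentity Pauli coefficient of $GPG^\dagger$ has mean square $1/(q^2-1)$, and the identity coefficient vanishes. The sum defining $T_P$ has $q/n$ terms, so $\E f^2=1+O(1/n)$.

The function $f$ is $\sqrt n$ times the Hilbert--Schmidt norm of an orthogonal projection of $GPG^\dagger$. It is therefore $2\sqrt n$-Lipschitz. Since $n/q\le1/n$, the first result gives $\E|f-\E f|^p\le C_pn^{-p/2}$ for every fixed $p$. In particular $\E f=1+O(1/n)$, and
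\begin{equation}\label{eq:moment}
\E(f^2-1)^{44}\le Cn^{-22}.
\end{equation}

The function $(f^2-1)^{44}$ is a sum of monomials of degree $(j,j)$ with $j\le88$. The sum of the moduli of its coefficients is $q^{O(1)}$. Apply the second result with $\xi$ a sufficiently small inverse power of $q$. Then Eq.~\eqref{eq:moment} also holds, with a larger $C$, for random circuits of depth $O(b)$.

Markov's inequality gives $\Pr(|f^2-1|>n^{-1/4})\le Cn^{-11}$. There are at most $q^2n^2\le n^{10}$ triples $(P,Q,Q')$, and a union bound finishes the proof.\done

\section{Lower bound for Hamiltonian dynamics}\label{app:ham}

We prove Theorem III. Throughout, $c$ and $C$ denote positive constants depending only on $R$ and $\kappa$.

\subsection{Reduction to an overlap of outcome distributions}

Let $x$ range over computational basis states. For orthogonal $a,b$, the outcome probabilities of $\psi_+$ and $\psi_-$ differ by $2\operatorname{Re}\big(\bra xU\ket a\overline{\bra xU\ket b}\big)$. So the total variation distance between their records, settings included, is at most
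\begin{equation}\label{eq:B}
\mathcal B(a,b)=\E_U\sum_x|\bra xU\ket a|\,|\bra xU\ket b| .
\end{equation}
For $M$ shots it is at most $M\mathcal B$. The fidelities of $\psi_\pm$ with $\psi_+$ are $1$ and $0$, so a successful estimator requires $M\mathcal B\ge1/3$.

Call a product of independent uniform single-qubit stabilizer states a \emph{uniform product state}. We absorb $V_1$ into the input and treat two cases together.
\begin{enumerate}
\item[(i)] In general, take $a$ and $b$ to be independent uniform product states. This law is unchanged by $V_1$. They are orthogonal with probability at least $1/6$, so some orthogonal pair has $\mathcal B\le6\,\E\mathcal B$.
\item[(ii)] For the GHZ state, $a=V_1\ket{0^N}$ is a uniform product state, and $b=V_1\ket{1^N}$ has the opposite Bloch vector on each site.
\end{enumerate}
In both cases the pair $(a,b)$ is exchangeable and independent across sites. It remains to bound the mean of Eq.~\eqref{eq:B} with $U=V_2e^{-\ii HT}$.

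Let $\ell=\lceil C_0(T+1)\rceil$, where $C_0\ge8R$ is a large constant chosen below. If $N<9\ell$, the theorem holds by enlarging $C$. Otherwise, cut the ring into $g=\lfloor N/3\ell\rfloor$ cells, each of length between $3\ell$ and $6\ell$. In each cell choose a window of $\ell$ sites, with at least $\ell$ sites of the cell on either side. Let $H_j$ be the sum of the terms inside cell $j$.

\subsection{One cell}

Evolve the restrictions of $a$ and $b$ to cell $j$ by $U_j=e^{-\ii H_jT}$, apply $V_2$, and measure the window. Let $p_a$ and $p_b$ be the resulting distributions, and put $\beta_j=\sum_z\sqrt{p_a(z)p_b(z)}$. We claim that, for all sufficiently large $C_0$,
\begin{equation}\label{eq:beta}
\E\beta_j\le\beta<1 ,
\end{equation}
where $\beta\ge1/2$ depends only on $R$ and $\kappa$.

Choose a profile $f$ on the sites with values in $[0,1]$ and with $|f(x+1)-f(x)|\le8/\ell$. Let it equal $1$ on at least $\ell/4$ consecutive sites, and vanish unless $[x,x+R-1]$ lies in the window. Define the windowed energy
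\[
K=\sum_Pf(x_P)J_PP .
\]
Let $\tau$ be the normalized trace on the cell, and write $\norm{A}_\tau^2=\tau(A^\dagger A)$. Antisymmetry of the commutator gives
\begin{equation}
[H_j,K]=\frac12\sum_{P,Q}\big(f(x_Q)-f(x_P)\big)J_PJ_Q\,[P,Q],
\end{equation}
where $P$ and $Q$ range over the terms of $H_j$. Only overlapping pairs contribute. There are $O(\ell)$ of them, each has coefficient $O(1/\ell)$, and each Pauli string arises from $O(1)$ pairs. Thus $\norm{[H_j,K]}_\tau\le C/\sqrt\ell$, and
\begin{equation}\label{eq:conserve}
\norm{U_j^\dagger KU_j-K}_\tau\le CT/\sqrt\ell .
\end{equation}

For a product stabilizer state $s$, define
\[
e(s)=\sum_P3^{|\supp P|}f(x_P)J_P\bra sP\ket s .
\]
For a uniform product state $s$, we have $\E[e(s)\bra sA\ket s]=\tau(KA)$ for every operator $A$ on the cell. We also have $\E\,e(s)^4\le C\ell^2$. This is because $e(s)$ is a sum of $O(\ell)$ bounded centered terms with finite-range dependence.

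The final random Pauli measurement produces a product stabilizer snapshot $y$. The number $e(y)$ depends only on the record in the window, and it is an unbiased estimator of $K$. Consider the statistic
\[
\theta=\tfrac12\big(e(a)-e(b)\big)\,e(y).
\]
Let $\mathbb P_a$ be the joint law of $a$, $b$, $V_2$ and the window outcome when $a$ is the measured input. Define $\mathbb P_b$ in the same way.

Put $K_1=K/2$ in case (i), and let $K_1$ be the odd-weight part of $K$ in case (ii). Then $\norm{K_1}_\tau\le C\sqrt\ell$, and Eq.~\eqref{eq:nondeg} gives $\tau(K_1K)\ge c\ell$. By Eq.~\eqref{eq:conserve},
\begin{equation}
\E_{\mathbb P_a}\theta=-\E_{\mathbb P_b}\theta=\tau\big(K_1U_j^\dagger KU_j\big)\ge c\ell-CT\ge c\ell/2
\end{equation}
for large $C_0$. Under either law, each of $a$, $b$ and $y$ is marginally uniform. Hence the second moment of $\theta$ is at most $C\ell^2$, by Cauchy--Schwarz. Finally,
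\begin{equation}
\big(\E_{\mathbb P_a}\theta-\E_{\mathbb P_b}\theta\big)^2\le\sum\big(\sqrt{\mathbb P_a}-\sqrt{\mathbb P_b}\big)^2\cdot\sum\big(\sqrt{\mathbb P_a}+\sqrt{\mathbb P_b}\big)^2\theta^2\le2(1-\E\beta_j)\cdot C\ell^2 .
\end{equation}
The left side is at least $c^2\ell^2$, which proves Eq.~\eqref{eq:beta}.

\subsection{Coupling the cells}

We separate the cells in the interaction picture, as in Ref.~\cite{Osborne}. Let $H_0=\sum_jH_j$, and let $v_j$ be the sum of the terms that cross the $j$th cut. Then $e^{-\ii HT}=W(T)e^{-\ii H_0T}$, where
\begin{equation}
\ii\,\partial_tW=W\sum_jv_j(t),\qquad v_j(t)=e^{-\ii H_0t}v_je^{\ii H_0t},\qquad W(0)=\id .
\end{equation}
Each $v_j(t)$ is supported on the two cells adjacent to its cut. Let $v'_j(t)$ be its average under conjugation by Haar unitaries on the windows of those two cells. Then $v_j'(t)$ is Hermitian and acts trivially on every window.

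For bounded finite-range chains, the Lieb--Robinson bound \cite{LR,HK} states that
\[
\norm{[A(t),A']}_\infty\le C\,|\supp A|\,\norm{A}_\infty\norm{A'}_\infty\,e^{C|t|-d},
\]
where $d$ is the distance between the supports of $A$ and $A'$. It gives
\begin{equation}
\int_0^T\norm{v_j(t)-v'_j(t)}_\infty\,dt\le\delta:=CTe^{CT-\ell}.
\end{equation}
By increasing $C_0$ we can make $\delta$ as small as we like, uniformly in $T$.

Expand $W(T)$ as a Dyson series in the differences $v_j-v'_j$, around the unitary evolution generated by $\sum_jv'_j$. For a set $S$ of cuts, let $W_S$ collect the terms in which exactly the cuts in $S$ occur. Then
\[
W(T)=\sum_SW_S,\qquad\norm{W_S}_\infty\le(e^\delta-1)^{|S|},
\]
and $W_S$ acts trivially on the window of every cell not adjacent to a cut in $S$.

Fix $S$ and $S'$, and let $\mathcal J$ be the set of cells adjacent to no cut in $S\cup S'$. Group the outcomes $x$ by their restriction to the windows in $\mathcal J$, and apply Cauchy--Schwarz within each group. Both $W_S$ and $W_{S'}$ commute with the measurement on these windows. Both $e^{-\ii H_0T}\ket a$ and $e^{-\ii H_0T}\ket b$ are products over cells. Therefore
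\begin{equation}
\sum_x\big|\bra xV_2W_Se^{-\ii H_0T}\ket a\big|\,\big|\bra xV_2W_{S'}e^{-\ii H_0T}\ket b\big|\le\norm{W_S}_\infty\norm{W_{S'}}_\infty\prod_{j\in\mathcal J}\beta_j .
\end{equation}
The variables $\beta_j$ are independent, and $|\mathcal J|\ge g-2|S|-2|S'|$. Taking expectations and summing over $S$ and $S'$ gives
\begin{equation}
\E\mathcal B\le\beta^g\big(1+(e^\delta-1)\beta^{-2}\big)^{2g}\le\beta^{g/2}
\end{equation}
once $\delta$ is small enough. Since $g\ge N/4\ell$, this proves Theorem III.\done

\section{Depth lower bound for circuits}\label{app:depth}

Consider any distribution of ancilla-free nearest-neighbor circuits $U$ of depth $L$ on the ring, followed by a computational basis measurement. Take $a$ and $b$ as in case (i) of Appendix~\ref{app:ham}. Choose $\lfloor N/(2L+1)\rfloor$ output sites with disjoint backward light cones.

For such a site $i$, write $U^\dagger Z_iU=\sum_{P\ne\id}c_PP$, where $\sum_Pc_P^2=1$. Let $\Delta_i$ be the difference between its expectation values in $a$ and $b$. For each fixed $U$,
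\[
\E\Delta_i^2=2\sum_Pc_P^2\,3^{-|\supp P|}\ge2\cdot3^{-(2L+1)} .
\]
The two outcome distributions at site $i$ have overlap $\sum_z\sqrt{p_a(z)p_b(z)}\le1-\Delta_i^2/8$. The chosen sites are independent, and discarding the other outcomes can only increase the overlap. Hence
\begin{equation}
\E\mathcal B\le\Big(1-\tfrac14\,3^{-(2L+1)}\Big)^{\lfloor N/(2L+1)\rfloor}.
\end{equation}
By the reduction in Appendix~\ref{app:ham}, estimating all fidelities with polynomially many shots requires $L=\Omega(\log N)$.

\end{document}
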